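# A strict lockdown can cause an epidemic: the best-response epidemic game on expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the epidemic game of Karmakar, Podder, Roy and Sadhukhan, randomly chosen agents revise their social activity by myopic best response. An agent is infected when its activity, multiplied by the infected share of the activity around it, exceeds its immunity $\tau$. We study this game on expanders with $n$ agents, degrees within a factor two of $d$, and nontrivial eigenvalues $O(\sqrt d)$, where $1\ll d\ll n$. Each agent is initially infected independently with probability $p$. Without a lockdown, only $o(n)$ further agents are infected whenever $\limsup p<\tau$. We prove that if $\tau$ is below a small positive constant and everybody starts in complete isolation, then $n-o(n)$ agents are infected as soon as $pn\gg d$. The lockdown thus lowers the number of initial cases needed for an epidemic from order $n$ to order $d$, and the order $d$ is sharp. For every $\tau\in(0,1)$, the same reversal occurs for $p$ in an interval just below $\tau$. When $pd\to\infty$, both results extend to initial activity up to $1/d$, and this order is sharp too.

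*Keywords:* epidemic game; best response; lockdown; threshold contagion; expanders.

## 1. Introduction

### 1.1. Overview of the paper

How many people does an epidemic reach when each of them chooses how much to socialize, and does it help to begin with everybody at home? Karmakar, Podder, Roy and Sadhukhan [5] proposed a game in which both questions are precise. Each of $n$ agents on a network has an *action* in $[0,1]$, where $0$ means isolation and $1$ means normal life. All agents start from a common action $a$, so a small $a$ represents a lockdown. They then revise their actions one at a time, each choosing the largest action that does not infect it immediately. The limiting infected set is computed in [5] for the complete graph with one initial case. For fixed immunity $\tau$ and large $n$, that setting has no large outbreaks.

We consider expanders of degree about $d$, where $1\ll d\ll n$. Each agent is an initial case, or *seed*, independently with probability $p$. The table summarizes our results, which hold with probability tending to $1$. Here $\tau_0>0$ is a small constant that depends only on the quality of the expander.

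| Initial action | Seeds | Immunity | Outcome |
|---|---|---|---|
| $a=0$, or $a\le 1/d$ with $pd\to\infty$ | $pn/d\to\infty$ | $\tau\le\tau_0$ | $n-o(n)$ infected |
| $a\le 1/d$ | $p$ constant, just below $\tau$ | any | $n-o(n)$ infected |
| $ad\to\infty$ | $\limsup p<\tau$ | any | $o(n)$ new cases |
| any | $pn/d\to0$ | any | $o(n)$ new cases |
| $a=0$ | $p\to0$ | $\tau\ge1/2$ | $o(n)$ new cases |

A set of seeds that is harmless without a lockdown can therefore infect almost everybody after one.

The reason is as follows. Early in the reopening, the active agents have only a few active neighbours each, so one infected neighbour can start a cascade. This cascade involves only order $n/d$ agents, but they account for a substantial share of all activity. Later agents therefore face high exposure, and their best responses put them exactly at the limit of their immunity. While the infected share of activity is small, many recent movers are so close to this limit that one more infected neighbour infects them. These agents form a large connected set, and the return of a single seed infects all of it. This keeps the infected share above $\tau$ until the whole population has reopened. The same instability then removes almost all the survivors.

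Two features complicate the proof. The process is not monotone in any evident way, because an earlier infection may warn a neighbour in time. Also, the seeds may carry a vanishing share of the activity, so they do not appear in averaged equations, although they trigger the cascades. We handle both points with an ignition lemma (Lemma A.4) that applies however the vulnerable set has been selected by the past.

### 1.2. A brief review of pertinent literature

The closest work is [5]. On the complete graph with one seed and $\tau\ge1/(n-1)$, its Theorem 3.4 shows that nobody else is infected when $a=1$. Its Theorem 3.2 shows that, when $a=0$, new cases occur with probability $(\lceil1/\tau\rceil-1)/n$, and that at most $\lceil 1/\tau\rceil$ agents are infected in total. This small discrepancy suggested our question. We know of no earlier result for the game in which a lockdown changes the limiting infected fraction.

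With all actions frozen at $1$, the game becomes the threshold model of Granovetter [3]. Morris [10] proved that the contagion threshold of a network in this model is at most $1/2$, and our Theorem 3.4(iii) adapts his argument. Watts [14] found that small seeds cause global cascades on random graphs only in a bounded window of mean degrees. Lelarge [8] gave a rigorous treatment, and Rossi, Como and Fagnani [13] studied macroscopic seeds and large degrees. Our first cascade occurs as the active population passes through Watts's window. Our contribution is to show that its effect persists after the window has closed. Karimi and Holme [4] observed numerically that short observation windows make fractional-threshold cascades easier in temporal networks.

Precautions are known to backfire in other models. Kremer [6] showed that reduced activity by low-risk people can raise prevalence by worsening the pool of partners, and the same externality is present here. Leung, Ball, Sirl and Britton [9] showed that preventive rewiring can enlarge an epidemic. Muscillo, Pin and Razzolini [11] showed that uneven contact reduction can backfire. In our setting the network is fixed and the initial restriction is the same for all agents.

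The idea that rare sparks destroy every giant component is familiar from the forest fire model of Ráth and Tóth [12]. We use none of their results.

### 1.3. Organization of the paper

Section 2 defines the process, §3 states and discusses the results, and §4 lists open questions. Appendix A contains the lemmas shared by the proofs. Appendices B, C and D prove the three theorems.

## 2. Formal description of the model

The agents $N=\{1,\dots,n\}$ are the vertices of a simple graph with adjacency matrix $g=(g_{ij})$. We write $\deg(i,A)$ for the number of neighbours of $i$ in $A\subseteq N$. A *state* consists of an infected set $I$ and actions $a_1,\dots,a_n\in[0,1]$. Put
$$W_i=\sum_{j\in I}g_{ij}a_j,\qquad U_i=\sum_{j\notin I}g_{ij}a_j,\qquad Z_i=W_i+U_i .$$
The *exposure* of $i$ is $r_i=W_i/Z_i$, with $r_i=0$ if $Z_i=0$.

All agents have immunity $\tau\in(0,1)$. The utility of $i$ is a strictly increasing $[0,1]$-valued function of $a_i$, plus a reward of $1$ if $i\notin I$ and $a_ir_i\le\tau$. By [5, Lemma 2.1], the unique best response is
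$$b_i=\begin{cases}1&\text{if } i\in I,\\ \tau/\max\{\tau,r_i\}&\text{if } i\notin I.\end{cases}$$
In each *epoch*, a uniformly chosen agent *moves*, that is, replaces its action by its best response. This gives the *intermediate state*. Every agent with $a_jr_j>\tau$ in the intermediate state then joins $I$, and the epoch ends. Initially all actions equal $a$, and the infected set is the seed set $I_0$. The infected set increases to a limit $I_\infty$.

We let the agents move at the rings of independent rate-one Poisson clocks. This does not change the law of the sequence of states. An agent is *asleep* before its first move and *awake* from then on. For $f\in[0,1]^N$ put $\langle f\rangle=(d/n)\sum_jf_j$, where $d$ is the degree parameter of §3, and define
$$w=\frac dn\sum_{j\in I}a_j,\qquad z=\frac dn\sum_{j\in N}a_j .$$

**Observation 2.1.** An awake agent has action at least $\tau$. If $a\le\tau$, a non-seed cannot be infected while asleep.

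**Observation 2.2.** Infected agents never lower their actions. Hence $w$ and all the $W_i$ are nondecreasing in time.

**Observation 2.3.** The sum of all increases of actions, over all time, is at most $3n$. Indeed, after an epoch with no new infection, every uninfected agent has $a_jr_j\le\tau$, so the next move is not a decrease. There are thus at most $n+1$ decreases, each of size at most $1$.

## 3. Main results

All limits are taken as $n\to\infty$, and "whp" means with probability tending to $1$. We make the following assumptions.

1. The immunity $\tau\in(0,1)$ and a constant $K\ge1$ are fixed. The network and the numbers $d,p,a$ may depend on $n$, with $d\to\infty$ and $d/n\to0$.
2. With $J$ the all-ones matrix and $\|\cdot\|$ the operator norm,
$$\text{all degrees lie in }[d/2,2d],\qquad \Big\|g-\frac dnJ\Big\|\le K\sqrt d.\tag{3.1}$$
3. Each agent is a seed with probability $p$, independently of the other agents and of the clocks.

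Condition (3.1) holds for $d$-regular graphs whose nontrivial eigenvalues have modulus at most $K\sqrt d$. By [2], random regular graphs of fixed degree have this property whp, with $K=2$. By [7, Theorem 5.2] and Chernoff's bound, (3.1) also holds whp, with an absolute $K$, for the Erdős–Rényi graph $G(n,d/n)$ when $d/\log n\to\infty$.

We call the lockdown *strict* if either $a=0$ for all $n$, or $a\le1/d$ and $pd\to\infty$.

### 3.1. Results when the lockdown is strict and $\tau$ is small

**Theorem 3.1.** *There is $\tau_0=\tau_0(K)>0$ with the following property. If $\tau\le\tau_0$, the lockdown is strict, and $pn/d\to\infty$, then $|I_\infty|/n\to1$ in probability.*

Appendix B contains the proof. The value of $\tau_0$ that it gives is very small, and we have not tried to optimize it. Since $d$ may grow arbitrarily slowly, the theorem also has a version for bounded degrees.

**Corollary 3.2.** *Let $\tau\le\tau_0(K)$ and $\varepsilon>0$. There is $C=C(K,\tau,\varepsilon)$ such that, on every network satisfying (3.1) with $d\ge C$, the conditions $a=0$ and $pn\ge Cd$ imply*
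$$\mathbb P\big(|I_\infty|\ge(1-\varepsilon)n\big)\ge1-\varepsilon .$$

Indeed, a sequence of counterexamples with $C\to\infty$ would contradict Theorem 3.1.

For example, take a random regular graph of large fixed degree $d>1/\tau$, with $pn=Cd$. If $a=1$, then whp no agent has two seed neighbours, so nobody else is ever infected. If $a=0$, these seeds, whose expected number does not grow with $n$, infect $(1-\varepsilon)n$ agents with probability at least $1-\varepsilon-o(1)$.

### 3.2. Results when the lockdown is strict and $\tau$ is arbitrary

A strict lockdown lowers the critical density of seeds at every level of immunity.

**Theorem 3.3.** *For every $\tau\in(0,1)$ there is $p_0=p_0(\tau,K)\in(0,\tau)$ with the following property. If $a\le1/d$ and $p\in[p_0,\tau)$ is constant, then $|I_\infty|/n\to1$ in probability.*

This is proved in Appendix C.

### 3.3. Results when the epidemic is contained

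**Theorem 3.4.** *Suppose that $\limsup p<\tau$. Then $|I_\infty\setminus I_0|/n\to0$ in probability in each of the following cases:*

*(i) $ad\to\infty$;*

*(ii) $pn/d\to0$;*

*(iii) $a=0$, $\tau\ge1/2$ and $p\to0$.*

This is proved in Appendix D. Case (i) includes $a=1$, and so supplies the comparison with no lockdown. It also shows that the order $1/d$ for the initial action cannot be increased. Case (ii) shows that the order $d$ for the number of seeds cannot be decreased. Case (iii) shows that Theorem 3.1 needs some upper bound on $\tau$.

The limiting action profile does not distinguish the two outcomes. Infected agents end at action $1$, and the proof of Theorem 3.4 shows that only $o(n)$ agents ever choose an action below $1$ in its three cases. Under each of the three theorems, almost everybody returns to normal life.

## 4. Conclusion

On expanders with small immunity, complete initial isolation lowers the number of seeds needed for a large epidemic from order $n$ to order $d$, and the resulting epidemic reaches almost everybody. A lockdown that leaves each agent a diverging amount of contact has no such effect. These conclusions concern the model of [5], in which exposure is a share of activity and agents leave no margin of safety.

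We have not determined the best value of $\tau_0$. On Erdős–Rényi graphs, Watts's cascade condition for the early active population is $\lambda\,\mathbb P(\mathrm{Poisson}(\lambda)+2<1/\tau)>1$ for some mean degree $\lambda$. This holds exactly when $\tau<1/4$, and we conjecture that $1/4$ is the critical immunity there when $a=0$ and $d\ll pn\ll n$. The case in which $pn/d$ has a finite positive limit is also open. So is the removal of the condition $pd\to\infty$ when $0<a\le1/d$.

## Appendix A. A few important lemmas

### A.1. Mixing and clocks

The first lemma is a form of the expander mixing lemma [1].

**Lemma A.1.** *For $f\in[0,1]^N$ and $u>0$, at most $K^2n\langle f\rangle/u^2$ agents $i$ satisfy $|\sum_jg_{ij}f_j-\langle f\rangle|\ge u$.*

*Proof.* By (3.1), the squares of these deviations sum to at most $K^2d\sum_jf_j^2\le K^2n\langle f\rangle$. ∎

In every state, the lemma compares $W_i$, $U_i$ and $Z_i$ with $w$, $z-w$ and $z$.

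**Lemma A.2.**

*(a) Whp, uniformly in $t\ge1/d$, there are $(1+o(1))nt$ moves up to time $t$, and $(1+o(1))n(1-e^{-t})$ agents are awake at time $t$. If $p$ is constant, a fraction $p+o(1)$ of the awake agents are seeds.*

*(b) Fix $\delta,\ell>0$. Let $B(t)$ be a set of at most $\delta n$ agents, determined by the seeds and the moves before time $t$. In a given interval of length $\ell/d$, whp at most $2\delta\ell n/d$ moves are made by current members of $B(t)$. This also holds conditionally on the past of the interval.*

*(c) Suppose that each event in an adapted sequence has conditional probability at most $\epsilon_n\to0$ given the past. For fixed $\eta>0$, whp at most $\eta k$ of the first $k$ events occur, simultaneously for all $k$.*

*Proof.* For (a), apply Chernoff's bound on a geometric grid of values of $t$, or of $1-e^{-t}$, and interpolate by monotonicity. The error probabilities sum to $o(1)$ because $n/d\to\infty$. In (b), the moves in question occur at rate at most $\delta n$, so their number is dominated by a Poisson variable of mean $\delta\ell n/d$. In (c), the probability of an exception is at most $\sum_{k\ge1}2^k\epsilon_n^{\eta k}=o(1)$. ∎

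### A.2. Windows

Given a constant $\delta\in(0,1/10]$, put
$$\ell=\frac{10K^2}{\delta^3},\qquad L=\frac{7\ell}{\delta},\qquad h=\frac\ell d,\qquad M=hn,\qquad m=\lceil\delta M\rceil .$$
Then $h\to0$ and $M\to\infty$. The *window* starting at time $s$ is $(s,s+3h]$. It consists of three *phases* of length $h$. Let $X_1$ be the set of agents that move in phase 1, and $X^+$ the set of those that move in the window.

**Lemma A.3.** *The following statements, which depend only on the clocks in the window, hold whp.*

*(a) Each phase contains $(1+o(1))M$ moves. Only $o(M)$ moves are made by agents that move more than once in the window.*

*(b) At most $\delta M$ members of $X_1$ have more than $L$ neighbours in $X^+$.*

*(c) Every subset of $X_1$ with at least $3m$ members contains a connected set of $m$ members.*

*Proof.* (a) The number of moves in a phase is Poisson with mean $M$. The expected number of moves by repeated movers is $O(nh^2)=o(M)$.

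(b) The sum $\sum_{i\in X_1}\deg(i,X^+)$ has mean at most $2dn\cdot3h^2=6\ell M$. Only edges sharing an endpoint contribute to its variance, which is $O(ndh^2+nd^2h^3)=O(M)$. Hence the sum is at most $7\ell M=L\delta M$ whp.

(c) Let $|A|=m$. Since $\langle\mathbf 1_A\rangle\ge\delta\ell$, Lemma A.1 shows that at most $K^2n/(\delta\ell)$ agents have no neighbour in $A$. The expected number of pairs of disjoint $m$-subsets of $X_1$ with no edge between them is therefore at most
$$\Big(\frac{en}{m}\Big)^m\Big(\frac{eK^2n}{\delta\ell m}\Big)^mh^{2m}\le\Big(\frac{e^2K^2}{\delta^3\ell}\Big)^m=\Big(\frac{e^2}{10}\Big)^m=o(1).$$
If a set of size at least $3m$ has only components of size less than $m$, some union of its components has size in $[m,2m)$. This union and the rest of the set contain such a pair. ∎

### A.3. Ignition

For the rest of this appendix, the lockdown is strict and $pn/d\to\infty$. We define a filtration $\mathcal F_t$, a set $Y(t)$ and a number $q$ in two cases.

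- If $pd\to\infty$, let $\mathcal F_t$ be generated by $I_0$ and the moves up to time $t$. Let $Y(t)$ be the set of asleep seeds, and put $q=p$.
- Otherwise $a=0$. Let $\mathcal F_t$ be generated by the moves up to time $t$ and the seed labels of the awake agents. Let $Y(t)$ be the set of all asleep agents, and put $q=1$.

In the second case asleep agents influence nobody. Thus in both cases the actions, the quantities $W_i,U_i,w,z$, and the set of awake infected agents are adapted. Also $qd\to\infty$.

Fix a time horizon $T$. Let $\mathcal Y_s\in\mathcal F_s$ be the event that $|Y(s)|\le2qn$ and that all but $n/\sqrt{qd}$ agents have at least $e^{-T}qd/4$ neighbours in $Y(s)$. Each $\deg(i,Y(T))$ is binomial with mean at least $e^{-T}qd/2$, so it falls below half its mean with probability $O(1/(qd))$. Since $Y(t)$ decreases, Markov's inequality shows that whp $\mathcal Y_s$ holds for all $s\le T$.

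For a window starting at $s\le T$, let $\mathcal G$ be generated by $\mathcal F_{s+h}$ and the moves of non-seeds in phases 2 and 3. Let $X\subseteq X^+$ consist of $X_1$ and the non-seeds that move in phases 2 and 3. Then $X$ is $\mathcal G$-measurable.

Call $\mathcal G$-measurable numbers $y_j\ge0$ *rise bounds* if the action of $j$ rises by at most $y_j$ between any two moments of the window at which $j$ is uninfected. The choice $y_j=\mathbf 1_{\{j\in X\}}$ always qualifies.

Given rise bounds and $x\in(0,1/2]$, call an agent $i$ *$x$-fragile* if the following hold. It is uninfected at time $s+h$. It moves exactly once in the window, and does so in phase 1. At that move, $\rho_i=\max\{\tau,r_i\}$ satisfies
$$\frac{\tau}{\rho_i}\ge x,\qquad(\tau Z_i-W_i)_++\rho_i\sum_jg_{ij}y_j<(1-\rho_i)x.\tag{A.1}$$
The first inequality says that the chosen action is at least $x$.

**Lemma A.4.** *Let $F$ be a $\mathcal G$-measurable set of $x$-fragile agents. On $\mathcal Y_s$,*
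$$\mathbb P\big(|F|\ge5m\text{ and fewer than }m\text{ members of }F\text{ are infected by time }s+3h\mid\mathcal F_s\big)=o(1),$$
*uniformly in $s\le T$, in $F$ and in the past.*

*Proof.* **Step 1.** We show that infection spreads through $F$. Fix $i\in F$, and follow the quantity
$$D=W_i-\rho_iZ_i=\sum_jg_{ij}c_j,\qquad c_j=\begin{cases}(1-\rho_i)a_j&\text{if }j\in I,\\-\rho_ia_j&\text{if }j\notin I,\end{cases}$$
with $\rho_i$ held fixed. At the move of $i$ we have $D=-(\tau Z_i-W_i)_+$. For the rest of the window $i$ has action $\tau/\rho_i$, so it is infected in any epoch whose intermediate state has $D>0$.

Compare $c_j$ at a later moment of the window with its value at the move of $i$. If $j$ is still uninfected, $c_j$ has fallen by at most $\rho_iy_j$. If $j$ is infected, $c_j$ has not fallen. Moreover, $c_j$ has risen by at least $(1-\rho_i)x$ in two cases:

- $j$ is a member of $F$ that has become infected;
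- $j$ is a seed that has made its first move after phase 1 (here we use $1-a\ge1/2\ge x$).

By (A.1), one such neighbour makes $D$ positive. Hence $i$ is infected by the end of any epoch of phase 2 in which a neighbouring seed wakes up. It is also infected by the end of the epoch following the infection of a neighbour in $F$, provided that this epoch lies in the window.

**Step 2.** We find a seed that starts the spread. Call an agent *poor* if it has fewer than $e^{-T}qd/4$ neighbours in $Y(s)$, or more than $L$ neighbours in $X$. By $\mathcal Y_s$, Markov's inequality and Lemma A.3(b), whp $X_1$ contains at most $2m$ poor agents. By Lemma A.3(c), whp the inequality $|F|\ge5m$ implies that $F$ contains a connected set $C$ of $m$ agents that are not poor. Choose $C$ in a $\mathcal G$-measurable way whenever it exists.

Let $Y'=Y(s)\setminus X$. For large $n$, each member of $C$ has at least $e^{-T}qd/8$ neighbours in $Y'$. Put $\omega=\sqrt{pn/d}\to\infty$. Since
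$$\mathbb E\Big[\sum_{j\in Y(s)}\deg(j,X_1)^2\,\Big|\,\mathcal F_s\Big]\le2qn(2\ell+4\ell^2),$$
the sum is at most $\omega qn$ whp. By the Cauchy–Schwarz inequality, the number of members of $Y'$ adjacent to $C$ is then at least
$$\frac{(me^{-T}qd/8)^2}{\omega qn}\ge\frac{cqn}{\omega},$$
where $c>0$ depends only on $\delta,K,T$.

The $\sigma$-field $\mathcal G$ is generated by separate observations of the individual agents, so their labels and clocks remain independent given $\mathcal G$. Each member of $Y'$ is a seed that wakes up in phase 2 with conditional probability at least $(p/q)(1-e^{-h})$. This is immediate when $I_0$ is revealed. In the other case, we have conditioned on the agent being asleep at time $s+h$ and not being a non-seed that moves in phases 2 and 3. The latter condition can only increase the probability in question.

The conditional probability that no seed adjacent to $C$ wakes up in phase 2 is therefore at most $\exp(-cpn(1-e^{-h})/\omega)=o(1)$. If such a seed does wake up, Step 1 shows that all of $C$ is infected within $m$ further epochs. By Lemma A.3(a), whp phase 3 contains that many. ∎

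### A.4. From high exposure to total infection

The next lemma holds for every $\tau\in(0,1)$.

**Lemma A.5.** *Suppose that there is $\theta>0$ such that, for every fixed $T>1$, whp $w(t)\ge(\tau+\theta)z(t)$ for all $t\in[1,T]$. Then $|I_\infty|/n\to1$ in probability.*

*Proof.* Fix $\varepsilon\in(0,1)$ and use windows with $\delta=\varepsilon/20$. Put
$$R=\varepsilon\tau^2/8,\qquad\beta=\delta R/(13\ell).$$
These constants do not depend on $T$. Let $e_j(t)=(b_j-a_j)_+$ if $j$ is awake at time $t$, and $e_j(t)=1$ otherwise. Each agent moves at rate one and sleeps for mean time one. Hence Observation 2.3 gives
$$\mathbb E\int_0^\infty\sum_je_j(t)\,dt\le4n.\tag{A.2}$$
Call $s\in[1,T]$ *ripe* if, at time $s$,

- $\mathcal Y_s$ holds and $w\ge(\tau+\theta)z$;
- at least $\varepsilon n$ agents are awake and uninfected;
- $\sum_je_j\le\beta n$.

This event belongs to $\mathcal F_s$. At a ripe time, $z\ge z-w\ge\varepsilon\tau d$ and $w\ge\varepsilon\tau^2d$.

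**Step 1.** We claim that, for large $n$, a window starting at a ripe time contains at least $\delta M$ infections with conditional probability at least $1/3$.

For a non-seed $j$ that moves exactly once in the window and has $W_j(s)>0$, put
$$y_j=\min\{1,\ e_j(s)+\deg(j,X)/W_j(s)\}.$$
Put $y_j=1$ for the other non-seeds in $X$, and $y_j=0$ for all remaining agents. These are rise bounds. Indeed, an uninfected agent with $W_j>0$ has $b_j=\min\{1,\tau(1+U_j/W_j)\}$. During the window $W_j$ does not decrease, and $U_j$ rises by at most $\deg(j,X)$.

By Lemma A.1, all but $O(n/d)$ agents $j$ have $W_j(s)\ge w(s)/2$. Take such a $j$, and condition on $\mathcal F_s$ and on a given neighbour of $j$ lying in $X_1$. Then $j$ moves with probability at most $3h$, and moves twice with probability $O(h^2)$. Also, $\deg(j,X^+)$ is independent of the clock of $j$ and has mean at most $1+6\ell$. So $y_j$ has mean at most $3h(e_j(s)+o(1))$. For every other $j$ its mean is at most $3h$. Therefore
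$$\mathbb E\Big[\sum_{i\in X_1}\sum_jg_{ij}y_j\,\Big|\,\mathcal F_s\Big]\le2dh\cdot3h(\beta+o(1))n=(6\beta+o(1))\ell M .$$
By Markov's inequality, with conditional probability at least $1/2$, at most $\delta M$ members of $X_1$ have $\sum_jg_{ij}y_j\ge R$.

As long as phase 1 has seen fewer than $\delta M$ infections and at most $2M$ moves, $w$ and $z$ have changed by $O(1)$. By Lemma A.1, all but $o(n)$ agents then have $r_i\ge\tau$ and $U_i\ge\varepsilon\tau d/2$. Since $Z_i\le2d$, these agents satisfy
$$\tau\le r_i\le1-\varepsilon\tau/4.\tag{A.3}$$

The claim needs no further argument on the event that phase 1 contains $\delta M$ infections, so consider its complement. Whp, at least $(\varepsilon-o(1))M$ agents that are awake and uninfected at time $s$ move in phase 1. Discard the following:

- the $o(M)$ repeated movers;
- those infected in phase 1, who number fewer than $\delta M$;
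- those violating (A.3) at their move, who whp number at most $2\delta M$ by Lemma A.2(b);
- those with $\sum_jg_{ij}y_j\ge R$.

The remaining agents form a $\mathcal G$-measurable set. They are $(\tau/2)$-fragile, by (A.3) and the choice of $R$. If the last class has at most $\delta M$ members, at least $(\varepsilon-5\delta)M\ge5m$ agents remain. Lemma A.4 now proves the claim.

**Step 2.** Each agent is infected at most once. Integrating the claim over the starting time of the window gives
$$\frac{\delta M}3\int_1^T\mathbb P(s\text{ is ripe})\,ds\le3hn=3M .$$
Let $T_1=1+\log(2/\varepsilon)$ and $T>T_1$. Whp at most $\varepsilon n$ agents are asleep at time $T_1$. On the event $\mathcal E=\{|I_\infty|\le(1-2\varepsilon)n\}$, apart from a set of probability $o(1)$, every $s\in[T_1,T]$ is therefore ripe unless $\sum_je_j(s)>\beta n$. Together with (A.2), this yields
$$(T-T_1)\limsup_{n\to\infty}\mathbb P(\mathcal E)\le\frac9\delta+\frac4\beta .$$
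Letting $T\to\infty$ shows that $\mathbb P(\mathcal E)\to0$. ∎

## Appendix B. Proof of Theorem 3.1

Use windows with $\delta=1/20$ and the rise bounds $y_j=\mathbf 1_{\{j\in X\}}$. Then $\ell$ and $L$ depend only on $K$. Put
$$\kappa=\tau^{2/3},\qquad\zeta=\tau^{-5/6},\qquad x=\frac{\tau}{8\kappa}=\frac{\tau^{1/3}}8,\qquad\gamma=\delta\ell x .$$
Comparing powers of $\tau$, we can choose $\tau_0(K)$ so that the following hold for all $\tau\le\tau_0$:
$$12\ell\le\zeta,\qquad4\gamma\le\kappa\zeta,\qquad\frac{48K^2}{\kappa\zeta}+8\kappa\le\delta,\qquad4\tau\le\kappa,\qquad6\kappa\ell\le\gamma,\tag{B.1}$$
$$8\kappa L<(1-8\kappa)x,\qquad6\tau\zeta+\tau L<\frac{1-\tau}2.\tag{B.2}$$
Fix $T>1$. Call a window *critical* if, at its start,
$$z\ge\zeta,\qquad w\le3\kappa z,\qquad\text{and either }z\le3\zeta\text{ or }w\ge\kappa z .$$

**Step 1.** *If a window starting at $s\le T$ is critical and $\mathcal Y_s$ holds, then with conditional probability $1-o(1)$ it increases $w$ by at least $\gamma$.*

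In this step $w$ and $z$ denote the values at time $s$. Call a moment of phase 1 *calm* if the phase has so far seen at most $2M$ moves and an increase of less than $\gamma$ in $w$. By (B.1), the current values $w',z'$ at a calm moment satisfy $w\le w'\le w+\kappa z/4$ and $|z'-z|\le2\ell\le z/4$.

Call an agent *regular* if it is not an infected agent with action at least $1/2$, and
$$z/2\le Z_i\le2z,\qquad w-\kappa z/2\le W_i\le4\kappa z.\tag{B.3}$$
At a calm moment, Lemma A.1 shows that (B.3) fails for at most $32K^2n/z+16K^2n/(\kappa z)$ agents. Since $z\le d$, at most $2w'n/d\le8\kappa n$ agents are infected with action at least $1/2$. By (B.1), at most $\delta n$ agents are irregular.

We may restrict attention to the event that $w$ increases by less than $\gamma$ in phase 1. By Lemmas A.3(a) and A.2(b), whp the whole phase is then calm, and at least $(1-3\delta)M$ agents move exactly once in the window, do so in phase 1, and are regular at that move.

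Each of these agents has $r_i\le8\kappa$ at its move, and so chooses an action of at least $x$. If it is infected at time $s+h$, it has increased $\sum_{j\in I}a_j$ by at least $x$ during the phase. Indeed, either it was infected after its move, or it was already infected and raised its action from below $1/2$ to $1$. Hence fewer than $\gamma n/(dx)=\delta M$ of these agents are infected at time $s+h$. Discard them, and also those with more than $L$ neighbours in $X$. The remaining set is $\mathcal G$-measurable, and by Lemma A.3(b) it whp has at least $(1-5\delta)M$ members.

Split this set into $F'$, the agents with $r_i\ge\tau$ at their move, and $F''$, the others.

- Members of $F'$ have $(\tau Z_i-W_i)_+=0$ and $\rho_i\le8\kappa$. They are $x$-fragile by the first inequality in (B.2).
- If $w\ge\kappa z$, then (B.3) gives $r_i\ge\kappa/4\ge\tau$, so $F''$ is empty. Otherwise $z\le3\zeta$. Members of $F''$ then have $\rho_i=\tau$ and $\tau Z_i\le6\tau\zeta$, so they are $\frac12$-fragile by the second inequality in (B.2).

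One of the two sets has at least $3M/8\ge5m$ members. By Lemma A.4, whp $m$ agents with actions at least $x$ are infected in the window. This increases $w$ by at least $mxd/n\ge\gamma$.

**Step 2.** *Whp $w(t)\ge2\tau z(t)$ for all $t\in[1,T]$.*

Consider consecutive windows, with starting times $s_k=3hk$, and write $w_k=w(s_k)$ and $z_k=z(s_k)$. Say that a window with $s_k\le T$ *fails* if the hypotheses of Step 1 hold but $w$ increases by less than $\gamma$. Put $\eta=\tau e^{-T}/108$. By Step 1, Lemma A.2 and Observation 2.1, the following hold whp.

- The event $\mathcal Y_s$ holds for all $s\le T$, and for every $k$ at most $\eta k$ of the first $k$ windows fail.
- For $j<k$, the number of moves in $(s_j,s_k]$, multiplied by $d/n$, is at most $3\ell(k-j)+6\eta\ell k$. This also bounds any increase of $z$ within that interval.
- If $s_k\le T$, then $z_k\ge\tau e^{-T}\ell k$, so that $9\eta\ell k\le z_k/12$.

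On this event we claim that $z_k\le3\zeta$ or $w_k\ge\kappa z_k$ whenever $s_k\le T$. Suppose that $k$ is the first index at which this is false. Let $j<k$ be the last index with $z_j<\zeta$ or $w_j>3\kappa z_j$. It exists because $z_0=ad\le1$. In either case $w_j\ge2\kappa(z_j-\zeta)$. The windows $j+1,\dots,k-1$ are critical. Since $w$ is nondecreasing and $\gamma\ge6\kappa\ell$,
$$\begin{aligned}w_k&\ge2\kappa(z_j-\zeta)+6\kappa\ell(k-j-1-\eta k)\\&\ge2\kappa\,(z_k-\zeta-3\ell-9\eta\ell k)\\&\ge2\kappa z_k\Big(1-\frac13-\frac1{12}-\frac1{12}\Big)=\kappa z_k .\end{aligned}$$
This contradiction proves the claim.

Now let $t\in[1,T]$, with $s_k\le t<s_{k+1}$. Then $z_k$ is of order $d$, so $z_k>3\zeta$ for large $n$. Also $z(t)\le z_k+3\ell+6\eta\ell(k+1)\le2z_k$. Hence $w(t)\ge\kappa z_k\ge\kappa z(t)/2\ge2\tau z(t)$.

Lemma A.5, with $\theta=\tau$, completes the proof. ∎

## Appendix C. Proof of Theorem 3.3

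We take $p_0\ge\tau/2$. Then $pd\to\infty$, so the lockdown is strict and $\mathcal F_t$ reveals all seeds. Also $pn/d\to\infty$. Let $v=(d/n)|I\setminus I_0|$ and $\lambda(t)=d(1-e^{-t})$. Awake seeds have action $1$, infected non-seeds have action at least $\tau$, and asleep agents contribute at most $1$ to $z$. By Lemma A.2(a), whp, uniformly in $t\ge1/d$,
$$z\le(1+o(1))\lambda+1,\qquad w-\tau z\ge\tau v-(\tau-p+o(1))\lambda-1.\tag{C.1}$$
We show that $v(1)$ is of order $d$, with a constant that stays positive as $p$ approaches $\tau$.

Consider the intervals $(k/d,(k+1)/d]$ for integers $0\le k<d$, and write $v_k=v(k/d)$. For $k\le d$ we have $0.6k\le\lambda(k/d)\le k$. Let $E_k$ be the set of asleep non-seeds with $r_i\ge\tau$ at time $k/d$. Put
$$c_0=\frac{1-e^{-\tau/(24e)}}{3e^2},\qquad c_1=\frac{1-\tau}{10},\qquad c_2=\frac{c_0c_1}2 .$$
We first choose a large integer $k_0=k_0(\tau,K)$, and then choose $p_0$ so that
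$$0<\tau-p_0\le\min\Big\{\frac{\tau c_2}{16},\frac1{40k_0}\Big\}.$$

**Step 1.** *Let $k\ge k_0$. Suppose that at time $k/d$ the event $\mathcal Y_{k/d}$ (with horizon $1$) holds, that $|E_k|\ge c_1n$, and that at least $(1-\tau)kn/(2d)$ non-seeds are awake. Then, with conditional probability $1-o(1)$,*
$$v_{k+1}\ge\min\{v_k+c_2,\ c_2(k+1)\}.\tag{C.2}$$

Call $i\in E_k$ *marked* if all of the following occur in the interval:

- $i$ moves exactly once, and does so in the first half;
- no non-seed neighbour of $i$ moves;
- some seed neighbour of $i$ wakes up in the second half.

These events are independent. If $i$ has at least $pd/(4e)$ asleep seed neighbours, their probabilities are at least $1/(3d)$, $e^{-2}$ and $1-e^{-\tau/(24e)}$. So the expected number of marked agents is at least $(2c_2-o(1))n/d$.

Resampling the clock of one agent $j$ can change this number only if $j$ moves in one of the two versions, which has probability at most $2/d$. The change is then at most one plus the number of moving neighbours of $j$. That quantity is independent of the clock of $j$ and has bounded second moment. The Efron–Stein inequality bounds the variance by $O(n/d)$. Hence whp at least $(2c_2-o(1))n/d$ agents are marked.

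For a marked agent, $W_i$ does not decrease and $U_i$ does not increase during the interval. If $U_i>0$ at its move, its exposure at that move lies in $[\tau,1)$, so it chooses $a_i=\tau/r_i$. When the seed wakes up, its exposure is strictly larger, and it is infected.

As long as $v<c_2(k+1)$, we have $z-w\ge\tau(1-\tau)k/4$. By Lemma A.1, at most $c_2n/4$ agents then have $U_i=0$, provided $k_0$ is large. By Lemma A.2(b), whp such agents make at most $c_2n/(2d)$ moves. So either $v$ reaches $c_2(k+1)$, or at least $c_2n/d$ marked agents are infected. This proves (C.2).

**Step 2.** *Whp $|E_k|\ge c_1n$ for all $k$ with $k_0\le k<2k_0$.*

Let $\sigma_i$ and $\sigma_i'$ count the awake seed and awake non-seed neighbours of $i$ at time $k/d$. Since $W_i\ge\sigma_i$ and $U_i\le\sigma_i'+2$, we have $r_i\ge\tau$ whenever
$$(1-\tau)\sigma_i-\tau\sigma_i'\ge2.\tag{C.3}$$
If $p$ were equal to $\tau$, the left side would be a sum of independent centred terms bounded by $1$, with total variance at least $\tau(1-\tau)k/4$. By the Berry–Esseen theorem, (C.3) would have probability at least $0.4$ for large $k_0$. Under the monotone coupling of seed labels, lowering the seed probability to $p$ changes the label of some awake neighbour with probability at most $4k_0(\tau-p)\le0.1$. So (C.3) has probability at least $0.3$, independently of the label and clock of $i$.

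The number of asleep non-seeds satisfying (C.3) therefore has mean at least $(0.3-o(1))(1-\tau)n$. Resampling the label and clock of one agent changes this number by at most $1$, unless that agent is awake in one of the two versions. The latter has probability $O(1/d)$, and the change is then at most $2d+1$. By Efron–Stein the variance is $O(nd)=o(n^2)$, which proves the step.

**Step 3.** *Whp, for every $k$ with $k_0\le k<d$, the inequality $v_k\ge c_2k/4$ implies $|E_k|\ge c_1n$.*

For large $k_0$, (C.1) gives $z\le2k$ and $w-\tau z\ge\tau c_2k/8$. By Lemma A.1, all but $O(n/k)$ agents have $W_i>\tau Z_i$, with an implied constant depending only on $\tau$ and $K$. Whp at least $(1-\tau)n/3$ non-seeds are asleep at time $1$. The step follows for large $k_0$.

**Step 4.** Whp, the two other hypotheses of Step 1 hold for all $k$ with $k_0\le k<d$. By Lemma A.2(c), whp at most $k/4$ of the first $k$ intervals satisfy the hypotheses of Step 1 but violate (C.2), for every $k$.

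The deficit $(c_2k-v_k)_+$ does not increase over an interval satisfying (C.2), and it increases by at most $c_2$ over any interval. Let $2k_0\le k\le d$, and suppose that $|E_j|\ge c_1n$ for all $j$ with $k_0\le j<k$. Then
$$v_k\ge c_2(k-k_0-k/4)\ge c_2k/4 .$$
By Steps 2 and 3 and induction, whp this holds for all such $k$. In particular $v(1)\ge c_2\lfloor d\rfloor/4$. By (C.1), whp, for all $t\ge1$,
$$w(t)-\tau z(t)\ge\tau c_2d/8\ge(\tau c_2/8)\,z(t).$$
Lemma A.5 completes the proof. ∎

## Appendix D. Proof of Theorem 3.4

Here the initial action $a\in[0,1]$ is arbitrary. Let $\xi_j(t)=1$ if $j$ is awake at time $t$, and $\xi_j(t)=a$ otherwise. Put $\mu(t)=\mathbb E\xi_j(t)$. Let $A(t)$ be the set of non-seeds that, by time $t$, have been infected or have chosen an action below $1$ at some move. We have $a_j\le\xi_j$ for all $j$, with equality for non-seeds outside $A$.

Within an epoch, let the mover enter $A$ first, if it does so, followed by the newly infected agents in any order. An entrant $i$ has $\xi_i\ge\tau$, and it has $r_i>\tau$ in the intermediate state. If $A'$ is the set of earlier entrants, then $W_i\le\sum_{j\in I_0\cup A'}g_{ij}\xi_j$ and $U_i\ge\sum_{j\notin I_0\cup A'}g_{ij}\xi_j$. Hence every entrant satisfies
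$$\sum_{j\in I_0}g_{ij}\xi_j+\deg(i,A')>\tau\sum_jg_{ij}\xi_j.\tag{D.1}$$

**Lemma D.1.** *Suppose that $\limsup p<\tau$. Suppose also that there is a deterministic time $t_0=t_0(n)$ with $d\mu(t_0)\to\infty$ and $|A(t_0)|/(n\mu(t_0))\to0$ in probability. Then $|A(\infty)|/n\to0$ in probability.*

*Proof.* Fix $\sigma\in(0,1)$ with $(1+\sigma)p\le\tau-4\sigma$ for large $n$, and fix $0<\varepsilon<\sigma^2/56$. Choose times $t_0<t_1<\cdots$ so that $\mu_k=\mu(t_k)$ is multiplied by $1+\sigma$ at each step. The last step ends at $t=\infty$ and may have a smaller factor. Then $\sum_k1/(d\mu_k)\to0$.

Let $V_k=\{j:\xi_j(t_{k+1})\ge\tau\}$, so that $A(t_{k+1})\subseteq V_k$. Agents belong to $V_k$ independently, each with probability at most $\pi_k=2\mu_k/\tau$.

**Step 1.** Call $i$ *bad at stage $k$* if
$$\sum_jg_{ij}\big(\tau\xi_j(t_k)-\mathbf 1_{\{j\in I_0\}}\xi_j(t_{k+1})\big)<\sigma\mu_kd .$$
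The sum has mean at least $2\sigma\mu_kd$ and variance at most $4\mu_kd$. So $i$ is bad with probability $O(1/(d\mu_k))$, independently of whether $i\in V_k$. By Markov's inequality and a union bound, whp every $V_k$ contains at most $\varepsilon\mu_kn$ agents that are bad at stage $k$.

**Step 2.** We show that whp there are no $k$ and $H,B\subseteq V_k$ such that
$$|H|\le\sigma\mu_kn/8,\qquad|B|\ge\varepsilon\mu_kn,\qquad\deg(i,H)\ge\sigma\mu_kd\ \text{ for all }i\in B.\tag{D.2}$$
Given such sets, keep each member of $H$ with probability $1/2$. With probability at least $1/4$, a given $i\in B$ is outside the kept set and at least half of its neighbours in $H$ are kept. Hence there is $H'\subseteq H$ such that at least $b=\lceil\varepsilon\mu_kn/4\rceil$ members of $V_k\setminus H'$ have at least $\sigma\mu_kd/2$ neighbours in $H'$.

For any fixed $H'$ of size at most $\sigma\mu_kn/8$, Lemma A.1 shows that at most $K^2n/(\sigma\mu_kd)$ agents have that many neighbours in $H'$. The probability of (D.2) at stage $k$ is therefore at most
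$$\sum_{H'\subseteq N}\pi_k^{|H'|}\Big(\frac{eK^2n\pi_k}{\sigma\mu_kd\,b}\Big)^b\le e^{2\mu_kn/\tau}\Big(\frac{8eK^2}{\sigma\tau\varepsilon\mu_kd}\Big)^b\le e^{-\mu_kn}$$
for large $n$. These bounds sum to $o(1)$.

**Step 3.** Assume the conclusions of Steps 1 and 2, and that $|A(t_0)|\le\varepsilon\mu_0n$. Suppose that $k$ is the first stage in which at least $\lceil2\varepsilon\mu_kn\rceil$ agents enter $A$. Let $B$ consist of those among the first $\lceil2\varepsilon\mu_kn\rceil$ entrants of this stage that are not bad. Let $H$ be the set $A$ just after these entries. Then $|B|\ge\varepsilon\mu_kn$ and
$$|H|\le\varepsilon\mu_0n+\sum_{j\le k}3\varepsilon\mu_jn\le7\varepsilon\mu_kn/\sigma\le\sigma\mu_kn/8 .$$
By (D.1), each $i\in B$ has $\deg(i,H)\ge\sigma\mu_kd$. This contradicts Step 2. No such stage exists, so $|A(\infty)|\le7\varepsilon n/\sigma$. Since $\varepsilon$ can be arbitrarily small, the lemma follows. ∎

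Since $I_\infty\setminus I_0\subseteq A(\infty)$, it remains to choose $t_0$ in each case of the theorem.

**Case (i).** Take $t_0=0$. Then $A(t_0)$ is empty and $d\mu(t_0)=ad\to\infty$.

**Case (ii).** Take $t_0=(d\max\{1,pn\})^{-1/2}$. Then $d\mu(t_0)\to\infty$ and $pnt_0\to0$. Whp no seed moves by time $t_0$, and $|I_0|<\tau d/2$. For a first entrant by time $t_0$, the left side of (D.1) would be at most $a|I_0|$, and the right side would be at least $\tau ad/2$. This is impossible, so $A(t_0)$ is empty whp.

**Case (iii).** Since $a=0$, all members of $A(t)$ are awake. Let $Q$ consist of $A(t)$ and the awake seeds. Let $\Phi(t)$ be $|Q|$ plus the number of edges from $Q$ to awake agents outside $Q$.

By (D.1) and $\tau\ge1/2$, more than half of the awake neighbours of an entrant lie in $Q$. Its entry lowers the edge count by at least one, and so does not increase $\Phi$. When a non-seed $j$ wakes up, before its possible entry, $\Phi$ increases by $\deg(j,Q)$. When a seed wakes up, $\Phi$ increases by at most one plus its number of awake neighbours. Therefore
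$$\mathbb E\Phi(t)\le pnt(1+2dt)+2d\int_0^t\mathbb E\Phi(u)\,du .$$
Grönwall's inequality gives $\mathbb E\Phi(t)\le pnt\,e^{4dt}$. Take $t_0=d^{-1}\min\{\sqrt d,\frac18\log(1/p)\}$. Then $d\mu(t_0)\to\infty$ and
$$\mathbb E|A(t_0)|\le\sqrt p\,nt_0=o(n\mu(t_0)).$$

Lemma D.1 applies in all three cases, which proves Theorem 3.4. ∎
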